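\documentclass[pre,aps,twocolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\bra}[1]{\langle #1 \rvert}

\begin{document}

\title{A short proof of the quantum advantage in the four-player
minority/anti-minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Entanglement can benefit separated players even when their interests conflict.
Hill, Flitney and Menicucci showed this with a four-player game in which a
quantum strategy is a Pareto-optimal Nash equilibrium paying $\frac14$ to each
player, while under a local hidden variable model the payoff averaged over the
players is at most $\frac{7}{32}$. We give a short, self-contained proof of
their result that involves no optimization over measurements and no calculation
of the distribution of the answers. The proof lowers the classical bound to
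$\frac{3}{16}$. We also show that a Nash equilibrium using only shared
randomness attains this value.
\end{abstract}

\maketitle

\section{Introduction}

Quantum game theory asks how strategic behaviour changes when the agents can
handle quantum information~\cite{Eisert1999,Meyer1999}. An early objection was
that its advantages either come from changing the rules or can be imitated
classically~\cite{vanEnk2002}. Games in which each player receives a private
question can escape this objection, because their classical payoffs are
constrained by Bell inequalities~\cite{Brunner2013}, and several examples with
conflicting interests are now known~\cite{Pappa2015,Situ2015,Auletta2016}.

An early example is due to Hill, Flitney and Menicucci~\cite{Hill2009}.
Starting from the four-player quantum minority game~\cite{Benjamin2001}, they
built a game with a Pareto-optimal quantum Nash equilibrium whose payoff no
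classical strategy can match. Their proof, the only one we know of for this
game, obtains the shared state from a stabilizer group. To establish
equilibrium it reduces general measurements to projective ones, parameterizes
these by three angles, and computes and maximizes two trigonometric payoff
functions. A case analysis of which round a player should sacrifice then gives
the classical bound of $\frac{7}{32}$.

In this paper we prove the same result, for the same game and the same quantum
strategy, without any of those steps. We use the fact that a prize is paid
exactly when the product of the answers has a prescribed sign. One line of
algebra shows that the quantum players always produce this sign. A deviating
player cannot influence the other three answers, and given those answers only
one reply can earn her anything. Classical players miss the sign at least a
quarter of the time.

The ideas involved have precedents. Up to relabelling, the sign condition is
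the four-party case of Mermin's version of the Greenberger--Horne--Zeilinger
(GHZ) argument~\cite{GHZ1989,Mermin1990}. Its perfect quantum strategy and its
classical success probability of $\frac34$ are well known~\cite{Brassard2005}.
The two inconsistent sets of equations that we use appear in
Ref.~\cite{Hill2009} itself. The closest precedent for our equilibrium argument
is the work of Situ, Zhang and Yu~\cite{Situ2015}, who used no-signalling to
bound a deviator's payoff in a three-player GHZ game. Groisman \emph{et
al.}~\cite{Groisman2019} analysed equilibria of graph games through the loss
caused by spoiling a parity, and Ambuj \emph{et al.}~\cite{Ambuj2025} studied
strategies whose answers form an equilibrium in every individual round. Our
contribution is to show that these ideas make the payoff calculations of
Ref.~\cite{Hill2009} unnecessary. We also determine the best symmetric
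classical equilibrium payoff, which was left open there.

\section{Definition of the game}

Four players agree on a strategy, share whatever resources are available to
them, and are then separated. A referee draws a list $q=q_1q_2q_3q_4$ uniformly
from the eight in the following chart, where each list is shown with a target
sign $s(q)$:
\begin{equation}
\label{eq:chart}
\begin{array}{cc@{\qquad\quad}cc}
q & s(q) & q & s(q)\\ \hline
XZZZ & -1 & ZXXX & +1\\
ZXZZ & -1 & XZXX & +1\\
ZZXZ & -1 & XXZX & +1\\
XXXZ & +1 & ZZZX & -1
\end{array}
\end{equation}
Player $j$ is told only her own question $q_j$ and, without communicating,
returns an answer $a_j=\pm1$.

The lists with one $X$, for which $s=-1$, select the \emph{minority game}: a
player who disagrees with all three others receives~$1$. The lists with three
$X$'s, for which $s=+1$, select the \emph{anti-minority game}: if nobody
disagrees with all three others, everyone receives~$\frac14$. All remaining
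payoffs are zero. We write $\$_j(q;a_1,a_2,a_3,a_4)$ for the payoff to
player~$j$.

A strategy is \emph{classical} if it has a local hidden variable model. This
means that each $a_j$ is a function of $q_j$ and of a random variable $\lambda$
that is independent of $q$ and includes all shared and private randomness. In a
\emph{quantum} strategy each player obtains her answer by measuring her part of
a shared state. As in Ref.~\cite{Hill2009}, a strategy together with its shared
resource is called a \emph{Nash equilibrium} if no player can raise her
expected payoff by changing only the way she produces her own answer. It is
\emph{Pareto optimal} if no strategy gives some player a larger expected payoff
without giving another a smaller one.

\section{Bounds on expected payoff}

Four signs split three against one exactly when their product is $-1$. In both
games, therefore, the payoffs are nonnegative and add up to $1$ if
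\begin{equation}
\label{eq:parity}
a_1a_2a_3a_4=s(q),
\end{equation}
and they all vanish otherwise. Call a round \emph{successful} if
Eq.~\eqref{eq:parity} holds. For any strategy, the total expected payoff equals
the probability of success.

The result to be proved consists of three points, which are treated in the next
three sections.
\begin{enumerate}
\item \textbf{A quantum strategy gives each player the expected payoff
$\frac14$, and this is Pareto optimal.}

\item \textbf{That strategy is a Nash equilibrium.} The deviating player may
make an arbitrary generalized measurement on her own system.

\item \textbf{Every classical strategy has total expected payoff at most
$\frac34$.} The average over the players, and hence each player's payoff in a
symmetric strategy, is thus at most $\frac{3}{16}<\frac{7}{32}<\frac14$.
\end{enumerate}

\section{Quantum strategy}
\label{sec:quantum}

Read $X$ and $Z$ as Pauli operators. Put
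$\ket{R}=(\ket0+i\ket1)/\sqrt2$ and $\ket{L}=(\ket0-i\ket1)/\sqrt2$, so that
$Z\ket{R}=\ket{L}$ and $X\ket{R}=i\ket{L}$. The players share the GHZ state
\begin{equation}
\label{eq:state}
\ket\psi=\frac{\ket{RRRR}-i\ket{LLLL}}{\sqrt2},
\end{equation}
and player $j$ answers with the result of measuring $q_j$ on her qubit.

For a list with $k\in\{1,3\}$ letters $X$, the operator
$S=s(q)\,q_1\otimes q_2\otimes q_3\otimes q_4$ satisfies
\begin{equation}
\label{eq:swap}
S\ket{RRRR}=s(q)\,i^k\ket{LLLL}=-i\ket{LLLL}.
\end{equation}
Since $S^2=I$, it exchanges the two terms of Eq.~\eqref{eq:state}. Thus
$S\ket\psi=\ket\psi$, which says that every round is successful. (These
eigenvalue equations also identify $\ket\psi$ with the state of
Ref.~\cite{Hill2009}.) The total expected payoff is then $1$, the largest
possible, so the strategy is Pareto optimal. Permuting the players changes
neither the game nor the strategy, so each of them expects $\frac14$. This
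proves point~(1).

\section{Proof of Nash equilibrium}
\label{sec:nash}

By symmetry we may suppose that player 4 deviates. Fix the list $q$. Whatever
she does is described by a measurement with positive operators
$E_{+1}+E_{-1}=I$ on her qubit. The joint distribution of $a_1,a_2,a_3$ does
not depend on this measurement. Indeed, if $P$ is the projector onto those
three outcomes, their probability is
\begin{equation}
\sum_{a_4}\bra\psi P\otimes E_{a_4}\ket\psi=\bra\psi P\otimes I\ket\psi .
\end{equation}
Moreover,
\begin{equation}
\label{eq:best}
\$_4(q;a_1,a_2,a_3,a_4)\le\$_4\bigl(q;a_1,a_2,a_3,s(q)a_1a_2a_3\bigr),
\end{equation}
because either $a_4=s(q)a_1a_2a_3$, or the round fails and the left side is
zero. The right side involves only $q,a_1,a_2,a_3$, so its expectation is the
same whatever she does. When she follows the agreed strategy every round
succeeds, and Eq.~\eqref{eq:best} is an equality. Hence no deviation raises her
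expected payoff, for any list $q$. This proves point~(2).

\section{Local hidden variable bound}
\label{sec:lhv}

Fix $\lambda$, so that each player has a definite answer to each question. Take
either half of the chart~\eqref{eq:chart}, left or right, and suppose that
Eq.~\eqref{eq:parity} holds for all four of its lists. In these lists each
player receives each question an even number of times, so the four left sides
multiply to $+1$. The four target signs multiply to $-1$, a contradiction.

At least one list in each half therefore fails, and the probability of success
is at most $\frac68$. Averaging over $\lambda$ proves point~(3) and completes
the proof of the main result.

\section{An optimal equilibrium using only classical resources}

Although the main result does not need it, we now show that $\frac{3}{16}$ is
the payoff of a symmetric classical Nash equilibrium. Let players 1 and 2
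answer $+1$ to $X$ and $-1$ to $Z$, let player 3 do the opposite, and let
player 4 always answer $+1$. The outcomes are as follows:
\begin{equation*}
\begin{array}{c@{\qquad}c@{\qquad}l}
q & \text{answers} & \text{paid}\\ \hline
XZZZ & {+}{-}{+}{+} & \text{player 2}\\
ZXZZ & {-}{+}{+}{+} & \text{player 1}\\
ZZXZ & {-}{-}{-}{+} & \text{player 4}\\
XXXZ & {+}{+}{-}{+} & \text{nobody}\\
ZXXX & {-}{+}{-}{+} & \text{everyone}\\
XZXX & {+}{-}{-}{+} & \text{everyone}\\
XXZX & {+}{+}{+}{+} & \text{everyone}\\
ZZZX & {-}{-}{+}{+} & \text{nobody}
\end{array}
\end{equation*}
Six of the eight rows succeed.

A player who reverses her answer in a successful row receives nothing there. If
she reverses it in row $ZZZX$, she joins the majority and again receives
nothing. The only possible gain is thus $\frac14$, in row $XXXZ$. To collect
it, player 1, 2 or 3 must reverse her answer to $X$, which costs her $\frac14$
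in each of two rows where everyone is paid. Player 4 must reverse her answer to
$Z$, which costs her $1$ in row $ZZXZ$. So no deterministic deviation is
profitable, and neither is any mixture of them.

Finally, let the players assign these four roles by a uniformly random
permutation, known to all of them before the game. Every assignment is a Nash
equilibrium, so the resulting symmetric strategy is one too. It pays each
player $\frac14\cdot\frac68=\frac{3}{16}$ in expectation, and by point~(3) no
symmetric classical strategy pays more.

\section{Conclusion}

The result of Ref.~\cite{Hill2009} follows from the identity~\eqref{eq:swap},
the inequality~\eqref{eq:best} together with no-signalling, and a product of
four signs. The best symmetric Nash-equilibrium payoff in this game is exactly
$\frac14$ with quantum resources and exactly $\frac{3}{16}$ with classical
ones.

The competitive aspect of the game adds little to the proof because a single
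player can decide whether the prize is paid but cannot redirect it. In fact,
Sections~\ref{sec:quantum}--\ref{sec:lhv} never use the rule that the prize
goes to the minority. Points~(1)--(3) hold for any rule that treats the players
symmetrically, divides a unit prize into nonnegative shares when
Eq.~\eqref{eq:parity} holds, and pays nothing otherwise.

\end{document}
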